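# The minimax regret of resource allocation, and an adaptive algorithm that attains it

Claude

*Autonomous unpublished manuscript*

**Abstract.** A budget is split, round after round, among $K$ resources with unknown concave returns, and only noisy marginal returns are observed. Under a Łojasiewicz assumption with exponent $\beta$ and constant $c$, Fontaine, Mannor and Perchet obtained a regret bound containing a power of $K(\log T)^{\log_2K}$. We determine the minimax regret of their class, up to a factor depending only on $\beta$ and the Lipschitz constant. For large $T$ it is $c(\log K/T)^{\beta/2}$ if $1<\beta<2$, $c\log K\log T/T$ if $\beta=2$, and $c^{1/(\beta-1)}\log K/T$ if $\beta>2$. Our main result is that a single algorithm, knowing neither $\beta$, $c$ nor $T$, attains these rates on every instance with a unique optimal allocation. It estimates its distance to the optimum by adding small random subsidies to the returns.

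**Keywords:** resource allocation, stochastic optimization, minimax regret, adaptivity

## 1. Introduction

Dividing a fixed budget among activities with diminishing returns is one of the oldest problems of operations research (Koopman, 1953). It amounts to maximizing a sum of $K$ concave functions of one variable over the simplex. We study the sequential version of Fontaine, Mannor and Perchet (2020), hereafter FMP. The functions are unknown, each allocation reveals noisy marginal returns, and performance is measured by the average regret over $T$ rounds.

FMP describe the difficulty of an instance by an inductive Łojasiewicz inequality with exponent $\beta$ and constant $c$. Their main theorem, recalled in the table below, bounds the regret of nested binary searches that need neither parameter. Their lower bound is of order $T^{-\beta/2}$, for $K=2$ and $\beta\le2$. This leaves open the dependence on $K$, the need for any power of $\log T$, and the cost of not knowing $\beta$ and $c$.

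General adaptive methods answer these questions only in part.

- Juditsky and Nesterov (2014) and Ramdas and Singh (2013) adapt to uniform convexity, for the final error and up to logarithmic factors.
- In dimension one, Zhu et al. (2016) and Vakili et al. (2019) adapt by noisy bisection, again with logarithmic losses.
- For $\beta\le2$ and polynomial growth around a unique optimum, the results of Koolen et al. (2016) give rates with $K\log T$ in place of $\log K$.
- Universal online learners attain both the convex and the strongly convex rates in Euclidean geometry (see Yang et al., 2026).

The methods closest to ours are those of Cutkosky and Orabona (2018) and Gaillard and Wintenberger (2018), which recenter a parameter-free learner at past averages. The first loses logarithmic factors in $T$. The second assumes Euclidean growth, and its bound involves $\log K+\log\log T$ times a factor depending on the sparsity of the optimum. The underlying obstacle is that the distance from the current center to the optimum is unknown, and in general this has an unbounded price (Carmon and Hinder, 2024).

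**Overview of the algorithms and plan of the paper.** We work in epochs. Each epoch runs a multiplicative local search around the previous average, starting from an initial wealth that we call the *stake*. The right stake is roughly the distance to the optimum. In Section 3 the stakes are prescribed, and we prove matching upper and lower bounds. In Section 4 they are learned: we add a random linear term to the rewards and raise the stake whenever the wealth grows a lot. Separability guarantees that this happens with constant probability if the stake is much too small.

Our first contribution is the minimax rate under the assumptions of FMP. For $T\ge T_0=c^{2/(\beta-1)}\log K$, and up to factors depending on $\beta$ and the Lipschitz constant, it compares with their bound as follows.

| | Upper bound of FMP | Minimax rate |
|---|---|---|
| $1<\beta<2$ | $cK\big((\log T)^{1+\log_2K}/T\big)^{\beta/2}$ | $c\,(\log K/T)^{\beta/2}$ |
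| $\beta=2$ | $cK(\log T)^{1+\log_2K}/T$ | $c\log K\,\log(eT/T_0)/T$ |
| $\beta>2$ | $c^{2/\beta}K(\log T)^{\log_2K}/T$ | $c^{1/(\beta-1)}\log K/T$ |

Our second and main contribution is that adaptivity costs only a constant factor when the optimum is unique, as it is for strictly concave returns. In particular the cumulative regret is then bounded for $\beta>2$. With several optima we fall short of exact adaptivity: we attain the minimax rate if $\beta$ and $c$ are known, and otherwise $\log K$ becomes $\log(KT)$.

## 2. Model and Assumptions

### 2.1 Problem setting

Let $K\ge2$, let $\Delta^K$ be the probability simplex, and let $F(x)=\sum_kf_k(x_k)$. We write $X^\star$ for the set of maximizers of $F$ on $\Delta^K$, and $\delta(x)=\max_{\Delta^K}F-F(x)$ for the gap. The norm $\|\cdot\|$ and all distances are those of $\ell_1$.

**Assumption.** Each $f_k:[0,1]\to\mathbb R$ is concave, non-decreasing, differentiable and $L$-Lipschitz, with $f_k(0)=0$.

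FMP also require Lipschitz derivatives. Our upper bounds do not need this, and our hard instances satisfy it.

In round $t$ the learner plays $x_t\in\Delta^K$ and observes $y_t=\nabla F(x_t)+\zeta_t$. The noise $\zeta_t\in[-1,1]^K$ is centered conditionally on the past, which includes $x_t$ and the learner's random draws. The regret is
$$R(T)=\frac1T\sum_{t=1}^T\delta(x_t).$$

We set $G=L+1$ and take it as known. Little is lost, since two rounds at distinct vertices reveal $\max_kf_k'(0)$ up to $\pm1$. We do not optimize the dependence on $L$: our bounds carry a factor $G^{\beta\wedge2}$, which that of FMP for $\beta\le2$ does not display.

The symbol $\kappa$ denotes a universal constant, and $\kappa_\beta$ a constant depending only on $\beta$. Both may change from line to line.

### 2.2 The complexity class

Add null functions to reach $N=2^{\lceil\log_2K\rceil}$ resources. For $A\subset[N]$, let
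$$H_A(x)=\max\Big\{\sum_{k\in A}f_k(u_k):\ u\ge0,\ \sum_{k\in A}u_k=x\Big\}.$$
These functions are concave and differentiable on $[0,1]$ (FMP, Appendix B). FMP impose a Łojasiewicz inequality on any two siblings of any balanced binary tree with these $N$ leaves, which reads as follows.

**Definition 1.** Let $\beta\ge1$ and $c\ge1$. An instance belongs to $\mathcal L(\beta,c)$ if, for all disjoint $A,B\subset[N]$ whose common size is a power of two and all $\tau\in[0,1]$, the function $g(z)=H_A(z)+H_B(\tau-z)$ satisfies
$$\max_{[0,\tau]}g-g(z)\le c\,|g'(z)|^\beta\qquad\text{for all }z\in[0,\tau].$$

The rate associated with this class is
$$\rho_K(T)=\frac1T\int_0^T\varphi\Big(\sqrt{\tfrac{\log K}{t}}\Big)\,dt,\qquad\text{where }\varphi(\varepsilon)=\min\{\varepsilon,c\varepsilon^\beta\}.$$
It equals $2\sqrt{\log K/T}$ for $T\le T_0$, with $T_0=\infty$ if $\beta=1$. For $T\ge T_0$ it has the order given in the table.

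Łojasiewicz inequalities are known to imply error bounds (Bolte et al., 2017). The point of the next statement, proved in Appendix A, is that no factor depending on $K$ is lost.

**Proposition 2.** Consider an instance of $\mathcal L(\beta,c)$ and $x\in\Delta^K$. If $\beta>1$ and $\beta'=\beta/(\beta-1)$, then
$$\operatorname{dist}(x,X^\star)\le8\beta'c^{1/\beta}\delta(x)^{1/\beta'}.\tag{1}$$
For every $\beta\ge1$ and $\varepsilon>0$,
$$\varepsilon\operatorname{dist}(x,X^\star)\le\delta(x)+\kappa_\beta\varphi(\varepsilon).\tag{2}$$

## 3. Stochastic Gradient Feedback with Prescribed Stakes

In the algorithms and in their analysis, rewards and observations are divided by $G$, so that $\|y_t\|_\infty\le1$ and $0\le\delta\le1$. Theorems are stated in the original units.

### 3.1 Description of the local search

The search writes its displacement from a center $z$ as a difference of positive weights, as in Kivinen and Warmuth (1997). It updates them by the Prod rule of Cesa-Bianchi et al. (2007). The reading in terms of wealth comes from coin betting (Orabona and Pál, 2016). Let
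$$\mathcal C_z=\{(w^+,w^-)\in\mathbb R_+^{2K}:z+w^+-w^-\in\Delta^K\},\qquad \mathrm{KL}(a,w)=\sum_i\Big(a_i\log\frac{a_i}{w_i}-a_i+w_i\Big).$$

> **Algorithm 1 (local search).** Input: center $z$, stake $r>0$, step $\eta\le1/8$, length $n$, subsidy $s\in[-1,1]^K$.
>
> Set all $2K$ coordinates of $\tilde w_1$ to $r/(2K)$, and set $W_0=r$. For $t=1,\dots,n$:
> 1. Let $w_t$ minimize $\mathrm{KL}(\cdot,\tilde w_t)$ over $\mathcal C_z$.
> 2. Play $x_t=z+w_t^+-w_t^-$, observe $y_t$, and set $v_t=y_t+s$.
> 3. Set $\tilde w^\pm_{t+1,k}=w^\pm_{t,k}(1\pm\eta v_{t,k})$ and $W_t=W_{t-1}+\eta\langle v_t,x_t-z\rangle$.

By the optimality conditions, Step 1 preserves each product $w_k^+w_k^-$ and gives $x_{t,k}=(z_k+\tilde w^+_{t,k}e^\theta-\tilde w^-_{t,k}e^{-\theta})_+$, where $\theta$ makes the coordinates sum to one. A round therefore requires solving one monotone scalar equation.

**Lemma 3.** For every sequence of observations and every $t\le n$, we have $W_t\ge0$ and $\|x_t-z\|\le W_{t-1}$. Moreover, for $u\in\Delta^K$ and $d=\|u-z\|$,
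$$\eta\sum_{i\le t}\langle v_i,u-z\rangle\le W_t+d\log_+\frac{2Kd}{r}+4\eta^2td.\tag{3}$$

### 3.2 Upper bounds

Given an integer $\ell\ge1$, epoch $j=0,1,\dots$ runs Algorithm 1 with
$$\eta_j=2^{-j-3},\qquad n_j=\ell/\eta_j^2,$$
a center $z_j$ and a stake $r_j$. The center $z_0$ is uniform, and $z_{j+1}$ is the average of the allocations of epoch $j$. In this section there is no subsidy.

**Theorem 4.** On every instance of $\mathcal L(\beta,c)$:

(a) the choice $\ell=\lceil\log(2K)\rceil$, $r_j=\min\{1,c(G\eta_j)^{\beta-1}\}$ gives $\mathbb ER(T)\le\kappa_\beta G^{\beta\wedge2}\rho_K(T)$ for all $T$;

(b) the choice $\ell=\lceil\log(4KT)\rceil$, $r_j=1/T$, which uses neither $\beta$ nor $c$, gives $\mathbb ER(T)\le\kappa_\beta G^{\beta\wedge2}\rho_{KT}(T)$.

### 3.3 Lower bounds

**Theorem 5.** Let $\beta\ge1$, $c\ge4^{\beta-1}$ and $T\ge\log K$. For every algorithm, even one that knows these parameters, there is an instance of $\mathcal L(\beta,c)$ with Bernoulli observations on which
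$$\mathbb ER(T)\ge\rho_K(T)/\kappa_\beta.$$
This instance has $L\le1/2$, Lipschitz derivatives and a unique optimum.

Together with Theorem 4(a), this identifies $\rho_K(T)$ as the minimax rate.

For $\beta=1$ and $\beta>2$ the hard instances are the linear ones familiar from prediction with expert advice (see Mourtada and Gaïffas, 2019). For $1<\beta\le2$ we hide an independent favored resource at each scale of marginal returns. Summing over scales to obtain a factor $\log T$ goes back to Hazan and Kale (2014). Here each scale also carries $\log K$ units of information. The proofs for this section are in Appendix B.

## 4. Stochastic Gradient Feedback with Unknown Complexity

We now state the main theorem. Its first part holds instance by instance, without any Łojasiewicz assumption.

**Theorem 6.** Fix $x^\star\in X^\star$ and let $\Psi(\varepsilon)=\max_{x\in\Delta^K}\{\varepsilon\|x-x^\star\|-\delta(x)\}$. Algorithm 2, which uses only $K$ and $G$, satisfies for every $T$
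$$\mathbb ER(T)\le\frac\kappa T\int_0^T\Psi\Big(G\sqrt{\tfrac{\log K}{t}}\Big)\,dt.\tag{4}$$
In particular, for all $\beta$, $c$ and $T$, on every instance of $\mathcal L(\beta,c)$ with a unique optimum,
$$\mathbb ER(T)\le\kappa_\beta G^{\beta\wedge2}\rho_K(T).$$
With several optima, this bound holds with the additional term $\kappa G\operatorname{diam}(X^\star)\sqrt{\log K/T}$.

### 4.1 Insights on the main algorithm

Let $d$ be the distance from the center to $x^\star$. By (3), the stake enters the regret of an epoch through $r+d\log_+(2Kd/r)$. A stake that is too large is paid for linearly. A stake that is too small is harmless while $d/r$ is polynomial in $K$, because $\log K$ is paid anyway. A crude estimate of $d$ is therefore enough.

Past progress does not provide one. The center may be far from $x^\star$ along a direction whose slope is still too small to detect, and then the search gains nothing.

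Separability gives a way out. If $d$ is much larger than $Kr$, some resource $k$ is underfunded and some resource $k'$ is overfunded, both by much more than $r$. Near the center, a transfer from $k'$ to $k$ then has a non-negative marginal return, whatever the other coordinates do. With probability $1/4$, random subsidies of order $\eta$ favor this transfer and make it detectably profitable. The wealth then grows, even though the true slope remains invisible.

### 4.2 The adaptive algorithm

> **Algorithm 2.** Set $\Lambda=2^{39}$, $\ell=\lceil\log K\rceil+30$ and $r_0=1$, with $\eta_j,n_j,z_j$ as in Section 3.2. For $j=0,1,\dots$:
> 1. Draw $s_j$ uniformly from $\{-6\eta_j,6\eta_j\}^K$.
> 2. Run Algorithm 1 with $(z_j,r_j,\eta_j,n_j,s_j)$. The epoch is *successful* if $W_t\ge\Lambda r_j$ for some $t\le n_j$.
> 3. Set $\gamma_j=2^{32}$ if the epoch is successful, and $\gamma_j=1/4$ otherwise.
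> 4. Set $r_{j+1}=\gamma_jr_j+\|z_{j+1}-z_j\|$.

Expanding after a success and contracting otherwise is a familiar rule in randomized direct search (Gratton et al., 2015). The numerical constants are chosen to keep the proof short and are not meant for practice.

### 4.3 Main ideas of the proof of Theorem 6

Let $d_j=\|z_j-x^\star\|$, and let $P_j$ be the sum of $\|x_t-x^\star\|$ over epoch $j$. Define
$$b_j=\frac{r_j}{\eta_j},\qquad M_j=4+\frac1\ell\log_+\frac{2Kd_j}{r_j}.$$
They measure the cost of a stake that is too large and too small, respectively. The first lemma formalizes Section 4.1.

**Lemma 7.** If $d_j\ge2K\Lambda r_j$, then conditionally on the previous epochs, epoch $j$ is successful with probability at least $1/8$.

Large values of $d_j/r_j$ thus tend to decrease. This yields a tail bound that is uniform in $j$, so no union bound over epochs is needed.

**Lemma 8.** For all $j$ and $x\ge0$, $\mathbb P(M_j>6+x)\le50e^{-x/32}$.

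Conversely, a raised stake is only a small fraction of the wealth just earned. In expectation, that wealth comes from the previous stake, the gap of the center and the subsidies.

**Lemma 9.** For all $j$, $\ 4\,\mathbb Eb_{j+1}\le\mathbb E\big[3b_j+\frac1{16}n_j\delta(z_j)+\eta_j(P_j+n_jd_j)\big]$.

The definition of $\Psi$ then turns each distance into a small multiple of the regret plus a value of $\Psi$. This is a self-bounding argument in the spirit of Gaillard et al. (2014). Appendix C contains the complete proof.

### 4.4 The case of a dominating resource

Suppose that $f_1'(1)\ge f_k'(0)+\Delta$ for all $k\ne1$, with $\Delta>0$. Then $\delta(x)\ge\Delta\|x-x^\star\|/2$, so $\Psi(\varepsilon)\le(2\varepsilon-\Delta)_+$. By (4), the expected cumulative regret is at most $\kappa G^2\log K/\Delta$ at all times. For linear returns this recovers the known rate for stochastic experts (Gaillard et al., 2014).

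## 5. Conclusion

The minimax regret of resource allocation under the inductive Łojasiewicz inequality is of order $\rho_K(T)$. It depends logarithmically on the number of resources, and a logarithm of the horizon appears only at $\beta=2$. One algorithm attains it for all exponents whenever the optimum is unique.

With several optima, Theorem 4(b) is adaptive, and it is optimal when $K$ is at least a fixed power of $T$. Whether exact adaptivity is possible with several optima and fewer resources remains open.

## Appendix A. From the Łojasiewicz inequality to an error bound

**Lemma 10.** Let $\xi_1\ge\dots\ge\xi_N$ have a non-positive sum, and suppose $U=\sum_k(\xi_k)_+>0$. There is a power of two $m\le N/2$ such that the first $m$ terms sum to at least $U/2$ and the last $m$ terms sum to at most $-U/4$.

*Proof.* Let $q<N$ be the number of positive terms. The power of two in $(q/2,q]$ is at most $N/2$ and has the first property. Let $m$ be the largest power of two at most $N/2$ with that property, so that $2m>q$.

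If $m=N/2$, the last $m$ terms sum to at most $-U/2$. Otherwise the first $2m$ terms contain all the positive ones and sum to less than $U/2$, so $\xi_{2m}\le-U/(4m)$. Each of the last $m$ terms is at most $\xi_{2m}$. ∎

**Proof of Proposition 2.** Extend allocations by zeros to $[N]$, and write $x_A=\sum_{k\in A}x_k$. Take $x^\star\in X^\star$ and $\lambda=\max_kf_k'(x_k^\star)$. Let $[\underline a_k,\overline a_k]$ be the set of maximizers of $f_k(u)-\lambda u$ on $[0,1]$.

By optimality, $x^\star$ lies in the box $\prod_k[\underline a_k,\overline a_k]$, and every allocation in this box is optimal. Put
$$U=\sum_k(x_k-\overline a_k)_+,\qquad V=\sum_k(\underline a_k-x_k)_+.$$
Clipping $x$ to the box moves it by $U+V$. Restoring the budget inside the box, using the first $K$ coordinates, moves it by $|U-V|$. Hence $\operatorname{dist}(x,X^\star)\le2\max\{U,V\}$.

Suppose $U>0$. Lemma 10, applied to the sorted numbers $x_k-\overline a_k$, gives sets $A,B$ as in Definition 1 with
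$$x_A\ge\overline a_A+U/4,\qquad x_B\le\overline a_B-U/4.$$
Consider the corresponding function $g$ with $\tau=x_A+x_B$. Let $z^\star$ be any maximizer of $g$, and let $u$ be an optimal allocation of $\tau$ on $A\cup B$ with $u_A=z^\star$.

If $|z^\star-x_A|<U/4$, then $u_k>\overline a_k$ for some $k\in A$ and $u_{k'}<\overline a_{k'}$ for some $k'\in B$. Thus $f_k'(u_k)<\lambda\le f_{k'}'(u_{k'})$, and a small transfer from $k$ to $k'$ improves $u$, which is impossible. So every maximizer of $g$ is at distance at least $U/4$ from $x_A$.

Let $h=\max g-g$. Replacing $x$ by $u$ on $A\cup B$ increases the reward by at least $h(x_A)$. The null resources do not raise the optimal value, since the $f_k$ are non-decreasing. Hence $h(x_A)\le\delta(x)$.

Definition 1 gives $|(h^{1/\beta'})'|\ge c^{-1/\beta}/\beta'$ wherever $h>0$. Integrating from $x_A$ to the nearest maximizer yields
$$U/4\le\beta'c^{1/\beta}\delta(x)^{1/\beta'}.$$

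The same argument applies to $V$, with the numbers $\underline a_k-x_k$. The contradiction now comes from $u_k<\underline a_k$ and $u_{k'}>\underline a_{k'}$, which give $f_k'(u_k)>\lambda\ge f_{k'}'(u_{k'})$. This proves (1).

Finally, $\varepsilon\operatorname{dist}(x,X^\star)-\delta(x)$ is always at most $2\varepsilon$. For $\beta>1$, using (1) and maximizing over the value of $\delta(x)$ shows that it is also at most $c(8\varepsilon)^\beta/(\beta-1)$. This proves (2). ∎

## Appendix B. Analysis with prescribed stakes

### B.1 Proof of Lemma 3

All weights are positive. Bregman projections onto a closed convex set satisfy $\mathrm{KL}(a,w_t)\le\mathrm{KL}(a,\tilde w_t)$ for every $a$ in the set (Cesa-Bianchi and Lugosi, 2006, Lemma 11.3).

Take $a=((u-z)_+,(z-u)_+)\in\mathcal C_z$. We have $\|v_t\|_\infty\le2$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Therefore
$$\mathrm{KL}(a,\tilde w_{t+1})-\mathrm{KL}(a,w_t)=\eta\langle v_t,x_t-z\rangle-\sum_{k,\pm}a_k^\pm\log(1\pm\eta v_{t,k})\le W_t-W_{t-1}-\eta\langle v_t,u-z\rangle+4\eta^2d.$$
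Also $\mathrm{KL}(a,\tilde w_1)\le r+d\log_+(2Kd/r)$. Summing and using $\mathrm{KL}\ge0$ gives (3).

For $u=z$ we have $a=0$ and $\mathrm{KL}(0,w)=\|w\|$. The same sum then gives $\|w_{t+1}\|\le\|\tilde w_{t+1}\|\le W_t$ for $t\ge0$, which proves the other two claims. ∎

### B.2 Facts about epochs

Let $S_j$ be the sum of $\delta(x_t)$ over epoch $j$, and let $J$ be the epoch containing round $T$. We let that epoch run to its end, which can only increase the regret.

Apply (3) at $t=n_j$ to a point $u\in X^\star$ determined by the previous epochs, with $d=\|u-z_j\|$. Concavity gives $\delta(x_t)\le\langle\nabla F(x_t),u-x_t\rangle$, and $1/\eta_j=n_j\eta_j/\ell$. Hence
$$\mathbb ES_j\le\mathbb E\Big[\frac{r_j}{\eta_j}+n_j\eta_jd\Big(4+\frac1\ell\log_+\frac{2Kd}{r_j}\Big)+\|s_j\|_\infty\sum_{t\in\text{epoch }j}\|x_t-u\|\Big].\tag{5}$$
By convexity of $\delta$,
$$n_0\delta(z_0)\le n_0=64\ell,\qquad n_j\delta(z_j)\le4S_{j-1}\quad(j\ge1).\tag{6}$$

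Let $h\ge0$ be non-decreasing and let $M\ge1$. The substitution $t\mapsto t/M^2$ gives, for every $a>0$,
$$\int_0^Th\big(M\sqrt{a/t}\big)\,dt\le M^2\int_0^Th\big(\sqrt{a/t}\big)\,dt.\tag{7}$$
If $T>n_0$, then $n_J\le4T$. The intervals $(n_j/16,n_j/4]$, $j\le J$, are then disjoint and contained in $[0,T]$, and $\sqrt{\ell/t}\ge\eta_j$ on the $j$-th one. With (7), this gives
$$\sum_{j\le J}n_jh(M\eta_j)\le6M^2\int_0^Th\big(\sqrt{\ell/t}\big)\,dt.\tag{8}$$

Finally, dividing the rewards by $G$ replaces $c$, $\varphi(\varepsilon)$ and $\Psi(\varepsilon)$ by $cG^{\beta-1}$, $\varphi(G\varepsilon)/G$ and $\Psi(G\varepsilon)/G$. By (7) and $\varphi(G\varepsilon)\le G^\beta\varphi(\varepsilon)$,
$$\int_0^T\varphi\big(G\sqrt{\log K/t}\big)\,dt\le G^{\beta\wedge2}\,T\rho_K(T).$$
It thus suffices to prove Theorems 4 and 6 in normalized units, with $G$ replaced by $1$.

### B.3 Proof of Theorem 4

In (5), take for $u$ an optimal allocation closest to $z_j$.

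(a) Here $\eta_jr_j=\varphi(\eta_j)$. With $Q=d/r_j$, the bracket in (5) is at most
$$n_j\varphi(\eta_j)\big(1+Q(5+\log_+Q)\big).$$
If $r_j=1$, then $Q\le2$. Otherwise $\beta>1$ and $r_j=c\eta_j^{\beta-1}$, and (1) reads $\delta(z_j)\ge\varphi(\eta_j)\big(Q/(8\beta')\big)^{\beta'}$. Since $\beta'>1$, in both cases
$$\mathbb ES_j\le\tfrac18n_j\mathbb E\delta(z_j)+\kappa_\beta n_j\varphi(\eta_j).\tag{9}$$

(b) Here $\log_+(2Kd/r_j)\le\ell$, so the bracket is at most $1/(T\eta_j)+5n_j\eta_jd$. By (2) with $\varepsilon=40\eta_j$, inequality (9) holds with the extra term $1/(T\eta_j)$. If $T>n_0$, these extra terms sum to at most $2\sqrt{n_J}/T\le4$.

In both cases, for $T>n_0$, sum (9) and use (6) and (8):
$$\tfrac12\sum_{j\le J}\mathbb ES_j\le64\ell+4+\kappa_\beta\int_0^T\varphi\big(\sqrt{\ell/t}\big)\,dt.$$
The integral is at least $\min\{T,\ell\}$. It therefore absorbs the first two terms. It also covers the case $T\le n_0$, where the cumulative regret is at most $T$. By (7), we may replace $\ell$ by $\log K$ in (a) and by $\log(KT)$ in (b). ∎

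### B.4 Proof of Theorem 5

All instances below have derivatives in $[1/4,1/2]$. Given the past, the $y_{t,k}$ are independent Bernoulli variables with means $f_k'(x_{t,k})$.

**Lemma 11.** Consider $K$ such instances. Suppose that the gradients of any two differ in at most two coordinates, each by at most $p$, and that no allocation has gap less than $\theta$ in two of them. If $(t-1)p^2\le(\log K)/28$, then $\mathbb E\delta(x_t)\ge\theta/10$ on average over the instances.

*Proof.* Two Bernoulli laws with means in $[1/4,1/2]$ at distance at most $p$ have divergence at most $16p^2/3$. By the chain rule, the laws of $x_t$ under two instances have divergence at most $\frac{32}3(t-1)p^2\le0.4\log K$. This also bounds the mutual information between $x_t$ and a uniformly drawn instance.

By Fano's inequality, any guess of the instance from $x_t$ has an error probability $\pi$ such that $\mathrm{ent}(\pi)+\pi\log K\ge0.6\log K$, where $\mathrm{ent}$ is the binary entropy. Since $\mathrm{ent}(0.1)<\frac12\log2$, this forces $\pi\ge0.1$. Apply this to the rule that guesses the instance, if any, in which $x_t$ has gap less than $\theta$. ∎

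Let $\varepsilon_t=\sqrt{\log K/t}$ and $p_0=c^{-1/(\beta-1)}\le1/4$, with $p_0=0$ if $\beta=1$. Then $T_0=\log K/p_0^2$. By concavity, $\max g-g(z)\le|g'(z)|$. So the inequality of Definition 1 holds automatically wherever $g'(z)=0$ or $|g'(z)|\ge p_0$.

**Linear instances.** Let $p=\max\{p_0,\varepsilon_T/4\}\le1/4$. For $I\in[K]$, set $f_k(x)=(\frac14+p\mathbf 1\{k=I\})x$. Every function $g$ is affine, with slope zero or at least $p_0$ in absolute value. These instances thus belong to $\mathcal L(\beta,c)$.

Lemma 11 applies with $\theta=p/2$. The cumulative regret, averaged over $I$, is therefore at least
$$\frac p{20}\min\Big\{T,\frac{\log K}{28p^2}\Big\}\ge\frac1\kappa\sqrt{(T\wedge T_0)\log K}=\frac1{2\kappa}\int_0^{T\wedge T_0}\varphi(\varepsilon_t)\,dt.\tag{10}$$
This proves the theorem if $T\le T_0$. It also proves it if $\beta>2$, since then $\int_{T_0}^\infty\varphi(\varepsilon_t)\,dt\le\kappa_\beta\sqrt{T_0\log K}$.

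**Multiscale instances.** Let $1<\beta\le2$ and $T>T_0$. Let $\mu$ be the probability measure on $(0,p_0]$ with $\mu((0,p])=cp^{\beta-1}$. Set $p_j=p_04^{-j/(\beta-1)}$, so that $\mu((0,p_j])=4^{-j}$. Draw $I_0,I_1,\dots$ independently and uniformly in $[K]$, and define
$$\mu_k=\frac\mu{2K}+\frac12\sum_{j:I_j=k}\mu|_{(p_{j+1},p_j]},\qquad D_k(p)=\mu_k((p,p_0]),\qquad f_k(x)=\frac x4+\int_0^{p_0}\min\{x,D_k(p)\}\,dp.$$
Then $f_k'=\frac14+D_k^{-1}$ on $[0,D_k(0)]$, and $f_k'=\frac14$ beyond. This derivative is non-increasing. It is also Lipschitz, because $\mu_k$ has density at least $c(\beta-1)/(2K)$.

Since $\sum_k\mu_k=\mu$, the vector $(D_k(0))_k$ is an allocation. It is the unique optimum, and
$$\delta(x)=\sum_k\int_0^{p_0}(D_k(p)-x_k)_+\,dp.\tag{11}$$

*The instances belong to $\mathcal L(\beta,c)$.* If $A$ or $B$ contains only null resources, then $g'=0$ or $|g'|\ge1/4$, and there is nothing to check. Otherwise, equalizing marginal returns shows that $H_A$ is given by the formula for $f_k$ with $D_A=\sum_{k\in A\cap[K]}D_k$ in place of $D_k$. The same holds for $B$.

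By symmetry, suppose that $H_A'(z)=\frac14+p$ and $H_B'(\tau-z)=\frac14+q$ with $p>q\ge0$. Then $z=D_A(p)$. Any $z'>z$ with $g'(z')>0$ has $H_A'(z')>\frac14+q$, and so $z'<D_A(q)$. By subadditivity of $p\mapsto p^{\beta-1}$,
$$\max g-g(z)\le(p-q)\,\mu((q,p])\le c(p-q)^\beta.$$

*Each scale is hard.* Fix $j$ and all the $I_i$ with $i\ne j$. Changing $I_j$ alters only two functions $f_k$ and leaves each $D_k$ unchanged on $[p_j,p_0]$. So $f_k'$ is unchanged up to $D_k(p_j)$ and stays in $[\frac14,\frac14+p_j]$ beyond. It changes by at most $p_j$.

Let $D,\tilde D$ and $\delta,\tilde\delta$ correspond to two different values of $I_j$. Then
$$\sum_k\max\{D_k(p_{j+1}),\tilde D_k(p_{j+1})\}=1-4^{-j-1}+\tfrac38\,4^{-j}=1+\tfrac18\,4^{-j}.$$
Restricting (11) to $p\le p_{j+1}$ gives, for every allocation $x$,
$$\delta(x)+\tilde\delta(x)\ge\tfrac18\,4^{-j}p_{j+1}=\tfrac12\,cp_{j+1}^\beta.$$
Lemma 11 thus applies with $p=p_j$ and $\theta=cp_{j+1}^\beta/4$.

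For an integer $t\ge T_0$, take the smallest $j$ with $p_j\le\varepsilon_t/\sqrt{28}$. Since $\varepsilon_t\le p_0$, we have $j\ge1$ and $p_{j+1}\ge\varepsilon_t/\kappa_\beta$. On average over the instances, $\mathbb E\delta(x_t)\ge c\varepsilon_t^\beta/\kappa_\beta$.

As $T_0\ge1$, summing over $t$ gives an average cumulative regret of at least $\kappa_\beta^{-1}\int_{T_0}^T\varphi(\varepsilon_t)\,dt$. The larger of this bound and (10) proves the theorem. ∎

## Appendix C. Analysis of the adaptive algorithm

Within an epoch we drop the index $j$. Let $\sigma$ be the first $t\le n$ with $W_t\ge\Lambda r$, and let $\sigma=n$ if there is none. For fixed $j$, all the variables below are bounded.

### C.1 Proof of Lemma 7

Condition on the previous epochs. The positive and negative parts of $x^\star-z$ both have mass $d/2\ge K\Lambda r$. So there are $k\ne k'$ with
$$x_k^\star-z_k\ge\Lambda r,\qquad z_{k'}-x_{k'}^\star\ge\Lambda r.$$
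With probability $1/4$ we have $s_k-s_{k'}=12\eta$. Condition further on such a subsidy.

For $t\le\sigma$, Lemma 3 gives $\|x_t-z\|\le W_{t-1}<\Lambda r$. Hence $x_{t,k}<x_k^\star$ and $x_{t,k'}>x_{k'}^\star$, and
$$f_k'(x_{t,k})\ge f_k'(x_k^\star)\ge f_{k'}'(x_{k'}^\star)\ge f_{k'}'(x_{t,k'}).$$
The middle inequality holds because $x^\star$ is optimal and $x_k^\star>0$. Thus $v_{t,k}-v_{t,k'}$ has conditional mean at least $12\eta$ on the predictable event $\{t\le\sigma\}$.

Let $u\in\Delta^K$ be obtained from $z$ by moving $\Lambda r$ from $k'$ to $k$, so that $\|u-z\|=2\Lambda r$. We have $W_\sigma\le(1+2\eta)W_{\sigma-1}\le2\Lambda r$. Applying (3) at time $\sigma$ and dividing by $\Lambda r$,
$$\eta\sum_{t\le\sigma}(v_{t,k}-v_{t,k'})\le2+2\log(4K\Lambda)+8\eta^2\sigma\le2\ell+8\eta^2\sigma.$$

Taking expectations gives $12\eta^2\,\mathbb E\sigma\le2\ell+8\eta^2\,\mathbb E\sigma$, that is, $\mathbb E\sigma\le n/2$. By Markov's inequality, $\sigma<n$ with probability at least $1/2$, and the epoch is then successful. ∎

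### C.2 Proof of Lemma 8

Let $Q_j=d_j/r_j$ and $\alpha=1/32$. By the triangle inequality,
$$Q_{j+1}\le\frac{d_j+\|z_{j+1}-z_j\|}{\gamma_jr_j+\|z_{j+1}-z_j\|}\le\max\{Q_j/\gamma_j,1\}.$$
If $Q_j<2K\Lambda$, then $Q_{j+1}\le8K\Lambda$. Otherwise $Q_j/\gamma_j\ge1$, and Lemma 7 gives
$$\mathbb E\big[Q_{j+1}^\alpha\mid\text{epochs before }j\big]\le\Big(\frac78\,4^\alpha+\frac18\cdot\frac12\Big)Q_j^\alpha\le0.98\,Q_j^\alpha.$$

Thus $\mathbb EQ_{j+1}^\alpha\le0.98\,\mathbb EQ_j^\alpha+(8K\Lambda)^\alpha$. Since $Q_0\le2$, induction gives $\mathbb EQ_j^\alpha\le50(8K\Lambda)^\alpha$.

By Markov's inequality, $Q_j\le8K\Lambda e^x$ with probability at least $1-50e^{-x/32}$. On this event $\log_+(2KQ_j)\le2\ell+x$, so $M_j\le6+x$. ∎

### C.3 Proof of Lemma 9

We always have $W_\sigma\ge0$, and $W_\sigma\ge\Lambda r$ in a successful epoch. Since $2^{32}/\Lambda=1/128$,
$$r_{j+1}\le\frac r4+\frac{W_\sigma}{128}+\|z_{j+1}-z\|.$$

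Concavity gives $\langle\nabla F(x_t),x_t-z\rangle\le F(x_t)-F(z)\le\delta(z)$. Moreover $\sum_t\|x_t-z\|\le P+nd$. By optional stopping,
$$\mathbb EW_\sigma\le\mathbb E\big[r+\eta n\delta(z)+6\eta^2(P+nd)\big].$$
Also $\|z_{j+1}-z\|\le(P+nd)/n\le\eta^2(P+nd)/30$.

Since $4b_{j+1}=8r_{j+1}/\eta$, we obtain
$$4\,\mathbb Eb_{j+1}\le\mathbb E\Big[\Big(2+\frac1{16}\Big)b_j+\frac1{16}n\delta(z)+\Big(\frac38+\frac4{15}\Big)\eta(P+nd)\Big],$$
which implies the claim. ∎

### C.4 Proof of Theorem 6

Inequality (5) with $u=x^\star$ reads $\mathbb ES_j\le\mathbb E[b_j+M_j\eta_jn_jd_j+6\eta_jP_j]$. Adding Lemma 9,
$$\mathbb E[S_j+4b_{j+1}-4b_j]\le\mathbb E\big[\tfrac1{16}n_j\delta(z_j)+7\eta_jP_j+(M_j+1)\eta_jn_jd_j\big].$$

Put $M_j'=32(M_j+1)\ge14$. The function $\Psi$ is non-negative and non-decreasing. Its definition gives, on every sample path,
$$7\eta_jP_j\le\tfrac12S_j+\tfrac12n_j\Psi(14\eta_j),\qquad(M_j+1)\eta_jd_j\le\tfrac1{32}\delta(z_j)+\tfrac1{32}\Psi(M_j'\eta_j).$$
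Therefore
$$\mathbb E\big[\tfrac12S_j+4b_{j+1}-4b_j\big]\le\mathbb E\big[\tfrac3{32}n_j\delta(z_j)+n_j\Psi(M_j'\eta_j)\big].$$

Sum over $j\le J$. The terms in $b_j$ telescope, with $b_0=8$. By (6), $\frac3{32}n_j\delta(z_j)\le\frac38S_{j-1}$ for $j\ge1$. Hence
$$\tfrac18\sum_{j\le J}\mathbb ES_j\le32+6\ell+\sum_{j\le J}n_j\,\mathbb E\Psi(M_j'\eta_j).$$

By Lemma 8, there is a universal, geometrically decaying sequence $(\pi_m)$ such that $\mathbb P(\lceil M_j'\rceil=m)\le\pi_m$ for all $j$ and $m$. For $T>n_0$, (8) gives
$$\sum_{j\le J}n_j\,\mathbb E\Psi(M_j'\eta_j)\le\sum_{m\ge1}\pi_m\sum_{j\le J}n_j\Psi(m\eta_j)\le6\sum_{m\ge1}m^2\pi_m\int_0^T\Psi\big(\sqrt{\ell/t}\big)\,dt.$$
Since $\ell\le\kappa\log K$, (7) bounds the right-hand side by $\kappa\int_0^T\Psi(\sqrt{\log K/t})\,dt$.

Some vertex of the simplex is at distance at least $1$ from $x^\star$, so $\Psi(\varepsilon)\ge\varepsilon-1$. The last integral is therefore at least $\min\{T,\frac14\log K\}$. It absorbs $32+6\ell$ when $T>n_0$. It also covers the case $T\le n_0$, where the cumulative regret is at most $T$. This proves (4).

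Finally, on $\mathcal L(\beta,c)$, inequality (2) gives $\Psi(\varepsilon)\le\kappa_\beta\varphi(\varepsilon)+\varepsilon\operatorname{diam}(X^\star)$. Inserting this in (4) proves the two remaining claims. ∎
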